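\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{\bf Example}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Near-optimal verification of dissipativity properties from noisy input-output data given bounds on order and decay rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The order of a plant is rarely known exactly, and overestimating it can make dissipativity tests based on noisy input-output data useless. We consider discrete-time linear systems for which only an order bound $n$ and a bound $\rho<1$ on the spectral radius are known. The data are one trajectory with unknown initial state and output noise of bounded energy. The supply rate is quadratic and concave in the output, which covers gain and passivity. We first enclose all consistent systems in one explicit ellipsoid, which gives an infinite-horizon dissipativity test. We then prove a converse. Let $\kappa=(1+\rho)/(1-\rho)$, fix a strictly dissipative system of order $n_0$ and a small $\delta>0$, and let $n$ be large. For every input of length at least $(1+\delta)\kappa n$, the test tolerates as much noise as any valid test for the order bound $n_0+(1+\delta)n$, up to an exponentially small term and a factor $1+\delta$ for one output or $\sqrt2(1+\delta)$ for several. Finally, we show that the required experiment length has a sharp threshold at $(m+1)\kappa n$, where $m$ is the number of inputs. For a fixed system and inputs of unit energy, the largest tolerable noise is exponentially small in $n$ at any fixed fraction below this length, and of order $n^{-1/2}$ at any fixed fraction above it.
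\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{bound} on the gain or the passivity index of a plant is often all that is needed to close a feedback loop safely~\cite{Willems72}. It is therefore attractive to establish such dissipativity properties from one measured trajectory. In a typical experiment the state is not measured, the outputs are noisy, and the order is known only through a generous upper bound. This paper asks what can be guaranteed in that situation and how long the experiment has to be.

The closest earlier work falls into three groups. The first uses exact input-output data. Starting from the fundamental lemma~\cite{Willems05}, dissipativity was verified over a finite horizon in~\cite{Maupong17,Romer19} and over the infinite horizon in~\cite{Koch20}. Necessary and sufficient conditions under a lag bound are given in~\cite{Waarde26}. For gain and passivity they require data that identify the system, and the shortest such experiment is determined in~\cite{Camlibel24}.

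The second group bounds the noise by a quadratic inequality. For input-state data, Koch, Berberich and Allg\"ower~\cite{Koch20} gave a test in the form of a linear matrix inequality (LMI). Exact conditions for a common storage function are in~\cite{Waarde22}, and a further noise model is treated in~\cite{Huang26}. Related methods design controllers from noisy input-output data~\cite{Li24,Kristovic26}. An input-output test is also given in~\cite{Koch20}. Its authors report that it finds no useful bound once the lag is overestimated, and they ask for a tight description under conservative lag bounds.

The third group is identification for robust control. It needs no exact order, but it relies on an envelope $M\rho^k$ for the impulse response or a similar constant, which is assumed known or is estimated~\cite{Helmicki91,Tu17,Lauricella20}. Bounds on the order and the spectral radius do not bound $M$. On the design of noisy experiments, a quantitative notion of persistency of excitation is developed in~\cite{Coulson23}, and the duration needed for stabilization from state data is studied in~\cite{Peregudin26}.

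We take up the question of~\cite{Koch20}. In its original noise model the question can have no positive answer (Rem.~\ref{rem:arx}), and some knowledge of the decay rate is indispensable (Rem.~\ref{rem:decay}). We therefore assume an order bound $n$, a bound $\rho<1$ on the spectral radius and output noise of bounded energy, and we consider supply rates that are concave in the output. The results are governed by
\begin{align*}
\kappa=\frac{1+\rho}{1-\rho},
\end{align*}
the largest group delay of a first-order all-pass filter with a pole of modulus at most $\rho$.

The set of systems consistent with the data is nonconvex. Nevertheless, one ellipsoid describes it almost without loss, frequency by frequency. The resulting test is compared with the best possible test for an enlarged order bound (Thms.~\ref{thm:test} and~\ref{thm:tight}). For a fixed single-output system and $n\to\infty$, both the enlargement and the loss in noise level are factors arbitrarily close to one, apart from an exponentially small term. Several outputs cost a further factor $\sqrt2$ in noise level. In the same limit, an experiment needs $(m+1)\kappa n$ samples, to leading order, to tolerate noise that is not exponentially small (Thm.~\ref{thm:length}). This is $\kappa$ times the noise-free length of~\cite{Camlibel24}. To our knowledge, neither a converse of this kind nor this threshold was known.

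Several tools are classical. The growth estimate for rational functions and the interpolation formula with prescribed poles go back to Bernstein, Hermite and Walsh~\cite{Walsh}. The lower bound on the length is a time-bandwidth count in the spirit of~\cite{Landau62}, applied to Laguerre models~\cite{Wahlberg91}. Group delays of the poles also govern variance errors in identification~\cite{Ninness99}, and the center of our ellipsoid resembles a kernel-regularized estimate~\cite{Pillonetto14}.

Sec.~\ref{sec:setup} states the problem and the benchmark for all tests. Sec.~\ref{sec:test} derives the test, and Sec.~\ref{sec:tight} proves the converse. Sec.~\ref{sec:length} determines the shortest noisy experiment. One construction is deferred to the appendix.

\section{Problem setup}\label{sec:setup}
The data $\{u_k,y_k\}_{k=0}^{N-1}$ are generated by a real system
\begin{align}\label{eq:sys}
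x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k+e_k,
\end{align}
with $x_k\in\mathbb R^{n_0}$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. The matrices, the order $n_0$, the initial state and the noise $e$ are unknown. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the $\ell_2$ norm of a sequence. We scale the experiment so that $\|u\|\le1$, and we set $u_k=0$ outside $0\le k<N$.

Fix $0<\rho<1$. Let $\cS_n$ be the set of all real systems with $m$ inputs, $p$ outputs, order at most $n$ and spectral radius at most $\rho$. Minimality is not required.

\begin{assumption}\label{as:prior}
The true system belongs to $\cS_n$ and $\|e\|\le\eps$, where $n$, $\rho$ and $\eps$ are known.
\end{assumption}

A bound $l$ on the lag, i.e., on the observability index of an observable realization, gives the order bound $n=pl$.

\begin{assumption}\label{as:supply}
The supply rate $s(u,y)=u^\top Ru+2y^\top Su+y^\top Qy$, with $Q$ and $R$ symmetric, satisfies $Q\preceq0$ and $(Q,S)\ne(0,0)$.
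\end{assumption}

Both assumptions hold throughout.

\begin{definition}
A system is \emph{strictly dissipative} if there are $c>0$ and a function $V$, bounded from below, such that $V(x_{k+1})-V(x_k)\le s(u_k,y_k)-c|u_k|^2$ along all noise-free trajectories.
\end{definition}

Put $\Phi(M)=R+S^\top M+M^*S+M^*QM$. By the Kalman--Yakubovich--Popov lemma~\cite{Rantzer96}, a system in $\cS_n$ with transfer matrix $G$ is strictly dissipative if and only if
\begin{align}\label{eq:fdi}
\Phi(G(e^{\ii\omega}))\succ0\quad\text{for all }\omega.
\end{align}
The strict form of that lemma needs no controllability. Its quadratic storage function is nonnegative because $A$ is stable and $Q\preceq0$.

\subsection{Trajectories as transfer matrices}
We identify a real sequence $\{F_k\}_{k\ge0}$ with $F(z)=\sum_kF_kz^{-k}$, and $T_\ell F$ denotes its truncation to $0\le k<\ell$. We write $\|F\|_{\ell_1}=\sum_k|F_k|$ and $\|F\|_\infty=\max_{|z|=1}|F(z)|$, so that $\|F\|\le\|F\|_\infty\le\|F\|_{\ell_1}$.

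A system and its initial state define the \emph{extended transfer matrix}
\begin{align*}
F=\begin{pmatrix}G&f\end{pmatrix},\qquad f(z)=zC(zI-A)^{-1}x_0 .
\end{align*}
The true one is $F^\circ=(G^\circ\ f^\circ)$. Let $\bar u$ be $u$ with a unit pulse at time $0$ appended as channel $m+1$, and let $\cH F$ consist of the first $N$ samples of the convolution $F*\bar u$. Then $y=\cH F^\circ+e$.

For any summable $F=(G\ f)$, with any number of rows, any stable causal scalar filter $h$ and $1\le\ell\le N$, we have
\begin{gather}
\|\cH F\|\le\sqrt2\,\|F\|_\infty,\qquad \|\cH(hF)\|\le\|h\|_\infty\|\cH F\|,\label{eq:basic}\\
\|T_\ell F\|\le\|\cH F\|+2\sqrt\ell\,\|T_\ell G\|.\label{eq:head}
\end{gather}
Here~\eqref{eq:basic} follows from $\|\bar u\|\le\sqrt2$ and causality. For~\eqref{eq:head}, each of the first $\ell$ samples of $G*u$ has norm at most $\|T_\ell G\|$, so $\|T_\ell f\|\le\|\cH F\|+\sqrt\ell\|T_\ell G\|$.

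Let $\cR_n$ be the set of real rational matrices $P(z)/a(z)$, where $a$ is a real scalar polynomial of degree $n$ with all roots in $|z|\le\rho$, and $\deg P\le n$. Extended transfer matrices of systems in $\cS_n$ belong to $\cR_n$. Conversely, a row $P/a\in\cR_{\nu-1}$ with $m+1$ entries is realized, with a suitable initial state, by the observer canonical form with characteristic polynomial $za(z)$. Parallel connection gives the following rule.
\begin{itemize}
\item[(R)] If $F^{(1)},\dots,F^{(j)}\in\cR_{\nu-1}$ are rows and $\xi_1,\dots,\xi_j\in\mathbb R^p$, then $F^\circ+\sum_i\xi_iF^{(i)}$ is the extended transfer matrix of a system in $\cS_{n_0+j\nu}$.
\end{itemize}

\subsection{The best possible test}
A system is \emph{consistent} with the data if $\|y-\cH F\|\le\eps$ for some initial state.

\begin{definition}
A test is \emph{valid} for $\cS_n$ if it accepts $(u,y,\eps)$ only when every consistent system in $\cS_n$ is strictly dissipative. For a given true system, initial state and input, its \emph{noise tolerance} is the supremum of all $\eps_0\ge0$ such that it accepts whenever $\|e\|\le\eps<\eps_0$.
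\end{definition}

Define
\begin{align}\label{eq:dn}
d_n=\inf\|\cH(F-F^\circ)\|,
\end{align}
where $F$ ranges over the extended transfer matrices of all systems in $\cS_n$ that violate~\eqref{eq:fdi}. It is nonincreasing in $n$.

The largest noise tolerance of a valid test is exactly $d_n/2$. Indeed, if $2\eps<d_n$, no violating system is consistent. If $2\eps>d_n$, a violating $F$ is consistent for the admissible noise $e=\frac12\cH(F-F^\circ)$.

We will bound $d_n$ from above by constructing large perturbations with small outputs. The next lemma shows that these violate~\eqref{eq:fdi}.

\begin{lemma}\label{lem:large}
Let $G^\circ$ satisfy~\eqref{eq:fdi}. There are a unit vector $\xi\in\mathbb R^p$ and $C_0>0$, depending only on $G^\circ$ and $s$, with the following property. Let $g$ be a real summable $1\times m$ row. If $\|g\|\ge C_0$, or if some value $g(e^{\ii\omega})$ is real and has norm at least $C_0$, then one of $G^\circ\pm\xi g$ violates~\eqref{eq:fdi}.
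\end{lemma}
\begin{proof}
If $Q\ne0$, choose $\xi$ with $\xi^\top Q\xi<0$. If both signs satisfy~\eqref{eq:fdi}, averaging gives $\Phi(G^\circ)+(\xi^\top Q\xi)g^*g\succ0$, which bounds $\|g\|_\infty$.

If $Q=0$, choose $\xi$ with $a=S^\top\xi\ne0$ and put $E=ag+g^*a^\top$. If both signs satisfy~\eqref{eq:fdi}, then $\pm E\prec\Phi(G^\circ)$, which bounds $|E|$ on the unit circle. Where $g$ is real, $|E|^2\ge2|a|^2|g|^2$. By Parseval's identity, the mean of $|E|^2$ equals $|ag_0+g_0^\top a^\top|^2+2|a|^2\sum_{k\ge1}|g_k|^2\ge2|a|^2\|g\|^2$.
\end{proof}

\begin{remark}\label{rem:decay}
A decay bound cannot be omitted. Let $g$ be a constant row of norm $C_0$ and $0<\mu<1$. One of the stable systems $G^\circ\pm\xi g(1-\mu)/(z-\mu)$, of order $n_0+1$, violates~\eqref{eq:fdi}. As $\mu\to1$, its output converges to the true output on any finite horizon. Without a decay bound, one surplus state therefore reduces the noise tolerance to zero.
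\end{remark}

\begin{remark}\label{rem:arx}
In~\cite{Koch20} the bound is placed on the equation error $v=\mathsf a(z)y-\mathsf b(z)u$, where $\mathsf a$ and $\mathsf b$ are polynomial matrices in $z^{-1}$. Suppose that this model is stable and that its lag is overestimated by at least $j\ge1$. For any real matrix $E$ and $0<\mu<1$, the model
\begin{align*}
\mathsf a'=(1-\mu z^{-1})^j\mathsf a,\qquad \mathsf b'=(1-\mu z^{-1})^j\mathsf b+(1-\mu)^j\mathsf a(1)E
\end{align*}
has static gain $G^\circ(1)+E$ and equation error $(1-\mu z^{-1})^jv-(1-\mu)^j\mathsf a(1)Eu$.

Take $j=1$ and $\mu\to1$. If the sequence $v_k-v_{k-1}$ lies in the interior of the noise set, then stable consistent systems have arbitrarily large gain, and no test can succeed. This happens almost surely for long records with the noise of~\cite[Ex.~2]{Koch20}. That noise is uniform in a disc of radius $\bar v$, so its differences have covariance $\bar v^2I/2$, while the bound allows $\bar v^2I$ per sample.

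Taking $\mu=\rho$ and $v=0$ shows that, even with a decay bound, the tolerable equation error is $O((1-\rho)^j)$. For this reason we bound the effect of the noise on the output.
\end{remark}

\section{Dissipativity from one ellipsoid}\label{sec:test}
The idea is to replace membership in $\cR_n$ by one homogeneous quadratic inequality. Fix $r\in(\rho,1)$, and let $\|F\|_r$ be the root mean square of $|F|$ on the circle $|z|=r$, so that $\|F\|_r^2=\sum_kr^{-2k}|F_k|^2$. For $|\zeta|\le\rho$, put
\begin{align*}
b_\zeta(z)=\frac{(1-\zeta z)(1-\bar\zeta z)}{(z-\zeta)(z-\bar\zeta)},\qquad \beta(z)=\max_{|\zeta|\le\rho}|b_\zeta(z)|^{1/2}.
\end{align*}
On $|z|=r$ we have
\begin{align}\label{eq:blaschke}
1\le\left|\frac{1-\bar\zeta z}{z-\zeta}\right|^2=1+\frac{(1-|\zeta|^2)(1-r^2)}{|z-\zeta|^2}\le\left(\frac{1-\rho r}{r-\rho}\right)^2.
\end{align}
A \emph{weight} is a real polynomial $\phi$ in $z^{-1}$ that has no zero in $r\le|z|\le\infty$ and satisfies $|\phi|\ge\beta$ on $|z|=r$. By~\eqref{eq:blaschke}, the constant $(1-\rho r)/(r-\rho)$ is a weight. Define
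\begin{align*}
\|F\|_*=\|\phi^{-n}F\|_r,\qquad \theta_\ell=\frac{r^\ell}{\sqrt{1-r^2}}\max_{|z|=r}|\phi(z)|^n .
\end{align*}

\begin{lemma}\label{lem:growth}
Every $F\in\cR_n$ satisfies $\|F\|_*\le\|F\|$. Every $F$ satisfies $\|F-T_\ell F\|_{\ell_1}\le\theta_\ell\|F\|_*$.
\end{lemma}
\begin{proof}
Let $\zeta_1,\dots,\zeta_n$ be the roots of the denominator of $F$, and put $b=\prod_j(1-\bar\zeta_jz)/(z-\zeta_j)$. Then $F/b$ is analytic on the closed unit disc. Its root mean square on $|z|=r$ is therefore at most that on $|z|=1$, which is $\|F\|$. The roots are closed under conjugation, so $|b|^2=\prod_j|b_{\zeta_j}|\le|\phi|^{2n}$ on $|z|=r$. This proves the first claim. The second follows from $\sum_{k\ge\ell}|F_k|\le r^\ell(1-r^2)^{-1/2}\|F\|_r$.
\end{proof}

As $r\to1$, the ratio of $\ln\frac{1-\rho r}{r-\rho}$ to $\ln\frac1r$ tends to $\kappa$. Hence, for every $t>\kappa$, there is $c>0$ such that, for all large $n$,
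\begin{align}\label{eq:tail}
\|F-T_\ell F\|_{\ell_1}\le e^{-cn}\|F\|\qquad\text{for all }F\in\cR_n,\ \ell\ge tn.
\end{align}
Thus no system in $\cS_n$ can postpone a noticeable part of its response by much more than $\kappa n$ steps.

Choose $\lambda\in(0,1/16]$, let $L$ be the least positive integer with $\theta_L\le1/2$, and suppose that $N\ge L$. Among the real $p\times(m+1)$ sequences with $\|F\|_*<\infty$, define
\begin{align}\label{eq:E}
\cE=\left\{F:\ \|y-\cH F\|^2+\lambda^2\left(\|F\|_*^2-2\|T_LF\|^2\right)\le\eps^2\right\}.
\end{align}
The \emph{ellipsoid test} with parameters $(r,\phi,\lambda)$ accepts if the following two conditions hold.
\begin{itemize}
\item[(T1)] Every row $F$ satisfies $\|T_LF\|^2\le\frac14\|F\|_*^2+\lambda^{-1}\|\cH F\|^2$.
\item[(T2)] Every $(G\ f)\in\cE$ satisfies~\eqref{eq:fdi}.
\end{itemize}
Condition (T1) involves only the input and plays the role of persistency of excitation.

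Both conditions have an exact finite-dimensional form. Let $X_k$ be the coefficients of $\phi^{-n}F$, and put $X=(X_0\ \cdots\ X_{N-1})$ and $Y=(y_0\ \cdots\ y_{N-1})$. By causality, $\cH F=XU$ and $T_LF=XT$, where $U$ and $T$ are the block Toeplitz matrices of $\phi^n\bar u$ and $\phi^nI_{m+1}$ of the appropriate sizes. Put
\begin{align*}
W=\operatorname{diag}(r^{-2k}I_{m+1})_{k=0}^{N-1},\qquad \Gamma=UU^\top+\lambda^2(W-2TT^\top).
\end{align*}
With $t_k=\phi(e^{\ii\omega})^ne^{-\ii k\omega}$, let
\begin{align*}
\Psi_k(\omega)=\begin{pmatrix}(\re t_k)I_m&(\im t_k)I_m\\0&0\end{pmatrix}\in\mathbb R^{(m+1)\times2m},
\end{align*}
and let $\Psi$ stack $\Psi_0,\dots,\Psi_{N-1}$ vertically.

\begin{theorem}\label{thm:test}
Let $N\ge L$.
\begin{enumerate}
\item The set $\cE$ contains every $F\in\cR_n$ with $\|y-\cH F\|\le\eps$. In particular, the ellipsoid test is valid for $\cS_n$.
\item Condition (T1) is equivalent to $TT^\top\preceq\frac14W+\lambda^{-1}UU^\top$, and it implies $\Gamma\succ0$. In that case the values $(\re G(e^{\ii\omega})\ \ \im G(e^{\ii\omega}))$ taken on $\cE$ form the ellipsoid
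\begin{align}\label{eq:values}
\left\{\hat X\Psi+ZK:\ Z\in\mathbb R^{p\times2m},\ \tr(ZKZ^\top)\le\eps^2-|Y|^2+\tr(\hat X\Gamma\hat X^\top)\right\},
\end{align}
where $\hat X=YU^\top\Gamma^{-1}$ and $K=\Psi^\top\Gamma^{-1}\Psi+\lambda^{-2}\sum_{k\ge N}r^{2k}\Psi_k^\top\Psi_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) For $F\in\cR_n$, Lem.~\ref{lem:growth} gives $\|F\|_*^2\le\|F\|^2\le\|T_LF\|^2+\frac14\|F\|_*^2$. Hence the term multiplied by $\lambda^2$ in~\eqref{eq:E} is nonpositive.

2) We have $\|F\|_*^2=\tr(XWX^\top)+\sum_{k\ge N}r^{-2k}|X_k|^2$, and the $X_k$ are free. This gives the matrix form of (T1), which implies $\Gamma\succeq(1-2\lambda)UU^\top+\frac12\lambda^2W\succ0$. Completing the square turns~\eqref{eq:E} into
\begin{align*}
\tr\big((X-\hat X)\Gamma(X-\hat X)^\top\big)+\lambda^2\sum_{k\ge N}r^{-2k}|X_k|^2\le\eps^2-|Y|^2+\tr(\hat X\Gamma\hat X^\top).
\end{align*}
The value in question is $\sum_{k\ge0}X_k\Psi_k$. The image of the above ellipsoid under this linear map is~\eqref{eq:values}.
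\end{proof}

\begin{remark}
The series in $K$ is geometric, so $K$ is rational in $(\cos\omega,\sin\omega)$. For $m=1$, condition (T2) at one frequency is a quadratic inequality over a ball, and hence an LMI of size $2p+1$ by the S-lemma. For fixed $m$ and $p$, the whole of (T2) is a statement about a fixed number of real variables, involving polynomials of degree $O(N+n\deg\phi)$. It can therefore be decided with polynomially many arithmetic operations~\cite{BPR}.
\end{remark}

\section{Tightness of the ellipsoid test}\label{sec:tight}
The ellipsoid contains sequences of infinite order, so one might expect it to be very conservative. However, a violation of~\eqref{eq:fdi} occurs at a single frequency. We will filter out the other frequencies and show that what remains has low order.

\begin{definition}\label{def:red}
The parameters $(r,\phi,\lambda)$ are \emph{$(\nu,\alpha)$-reducing}, with $\nu$ an integer, if the following holds for every $\omega$. There are a real rational $h$ without poles in $r\le|z|\le\infty$, a point $|\zeta|\le\rho$ and an integer $j\ge0$ with $2j+3\le\nu$, such that
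\begin{align}\label{eq:red}
h(e^{\ii\omega})=1,\qquad\|h\|_\infty\le\alpha,\qquad\max_{|z|=r}\big|h\phi^nb_\zeta^{-j}\big|\le\frac{\lambda^2(1-r)^3}{6}.
\end{align}
\end{definition}

\begin{lemma}\label{lem:reduce}
Let the parameters be $(\nu,\alpha)$-reducing. For every $\omega$ and every real $F$ with $\|F\|_*<\infty$, there is $F'\in\cR_{\nu-1}$ with
\begin{align*}
F'(e^{\ii\omega})=F(e^{\ii\omega}),\qquad\|\cH F'\|\le\alpha\|\cH F\|+\lambda^2\|F\|_*.
\end{align*}
\end{lemma}
\begin{proof}
Take $h$, $\zeta$ and $j$ from Def.~\ref{def:red}, and put
\begin{align*}
b=(1-2z^{-1}\cos\omega+z^{-2})\,b_\zeta^j=P/a,\qquad a=z^2(z-\zeta)^j(z-\bar\zeta)^j,
\end{align*}
where $\deg P\le2j+2$. On $|z|=r$, split the Laurent series of $hF/b$ as $F_++F_-$, where $F_+$ contains the nonnegative powers of $z$ and $F_-$ the negative powers. All coefficients are real. Define $F'=hF-bF_-$, which is analytic in $|z|>r$.

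On $|z|=r$ we have $aF'=PF_+=ahF-PF_-$. The middle expression has no negative powers of $z$, and the last has no powers above $2j+2$. Hence $aF'$ is a polynomial of degree at most $2j+2$, and $F'\in\cR_{2j+2}\subseteq\cR_{\nu-1}$. Since $b(e^{\ii\omega})=0$ and $h(e^{\ii\omega})=1$, the functions $F'$ and $F$ agree at $e^{\ii\omega}$.

The first factor of $b$ has modulus at least $(1-r)^2$ on $|z|=r$. Thus~\eqref{eq:red} gives
\begin{align*}
\|F_-\|_\infty\le\frac{\|F_-\|_r}{1-r}\le\frac{\|hF/b\|_r}{1-r}\le\frac{\lambda^2}{6}\|F\|_*.
\end{align*}
Since $\|b\|_\infty\le4$ and $4\sqrt2<6$, the claimed bound follows from~\eqref{eq:basic}.
\end{proof}

We give two choices of parameters. The first is explicit and works for every $n$. The second is nearly lossless for large $n$.

\begin{lemma}\label{lem:param}
\begin{enumerate}
\item For all $n\ge1$ and $\lambda\in(0,1/16]$, the parameters $r=\frac{1+2\rho}{2+\rho}$ and $\phi=2$ are $(\nu,3)$-reducing with $\nu\le5n+32\ln\frac1{\lambda(1-\rho)}$.
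\item For every $\delta\in(0,1/4]$ there are $r$, $\phi$, $c>0$ and $n_1$, depending only on $\rho$ and $\delta$, with the following property. For $n\ge n_1$ and $\lambda=e^{-cn}$, the parameters are $(\lfloor(1+\delta)n\rfloor,1+\delta)$-reducing, and $L\le(1+\delta)\kappa n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 2 is proved in the appendix. For part 1, consider the all-pass filter
\begin{align}\label{eq:gamma}
\gamma(z)=\frac{1-\rho z}{z-\rho}.
\end{align}
Since $\gamma(r)=2$, the constant $\phi=2$ is a weight. Put $\zeta=\rho e^{\ii\omega}$ and $\gamma_\pm(z)=\gamma(ze^{\mp\ii\omega})$, so that $b_\zeta=\gamma_+\gamma_-$. Let
\begin{align*}
h_\pm=\left(\frac{1+\gamma_\pm}{2}\right)^j,\qquad h=h_++h_--h_+h_- .
\end{align*}
Then $h$ is real, $h(e^{\ii\omega})=1$ and $\|h\|_\infty\le3$.

The function $\frac12(1+1/\gamma)=\frac{(1-\rho)(1+z)}{2(1-\rho z)}$ has nonnegative Taylor coefficients. Its largest modulus on $|z|=r$ is therefore its value $3/4$ at $z=r$. As $|\gamma_\pm|\ge1$ on that circle, we get $|h\phi^nb_\zeta^{-j}|\le3\cdot2^n(3/4)^j$.

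Since $1-r\ge(1-\rho)/3$, it suffices that $2^n(3/4)^j\le\lambda^2(1-\rho)^3/486$. With $\Lambda=\ln\frac1{\lambda(1-\rho)}\ge\ln16$, this holds for $j=\lceil2.5n+15\Lambda\rceil$, and then $2j+3\le5n+32\Lambda$.
\end{proof}

We can now state the first main result. Whenever the test fails, a violating system of moderately larger order produces nearly the true output.

\begin{theorem}\label{thm:tight}
Let the true system be strictly dissipative, let $N\ge L$, and put $\bar p=\min\{p,2\}$.
\begin{enumerate}
\item If the parameters are $(\nu,\alpha)$-reducing and the ellipsoid test does not accept the data, then
\begin{align}\label{eq:converse}
\max\left\{d_{n_0+\bar p\nu},\ \frac{d_{n_0+\nu}}{\sqrt{\bar p}}\right\}\le\alpha\Big(\eps+\|e\|+3\sqrt\lambda\,\big(\eps+\|y\|+C_0\sqrt L\big)\Big).
\end{align}
\item Fix the true system, its initial state and $\delta\in(0,1/4]$. Use the parameters of Lem.~\ref{lem:param}, part 2, and put $n'=n_0+\lfloor(1+\delta)n\rfloor$. There is $c>0$ such that, for all large $n$, all $N\ge L$ and all inputs, the noise tolerance $\eps_\cE$ of the ellipsoid test satisfies
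\begin{align}\label{eq:sandwich}
\frac{1}{(1+\delta)\sqrt{\bar p}}\cdot\frac{d_{n'}}{2}-e^{-cn}\ \le\ \eps_\cE\ \le\ \frac{d_n}{2}.
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $\bar d$ be the right-hand side of~\eqref{eq:converse}, and note that $\alpha\ge1$. We first find a real $\Delta$ such that the first $m$ columns of $F^\circ+\Delta$ violate~\eqref{eq:fdi} and
\begin{align}\label{eq:goal}
\alpha\|\cH\Delta\|+\lambda^2\|\Delta\|_*\le\bar d.
\end{align}

Suppose that (T1) fails. Then some row $F=(G\ f)$ has $\|T_LF\|=1$, $\|F\|_*<2$ and $\|\cH F\|<\sqrt\lambda\le\frac14$. By~\eqref{eq:head}, $\|G\|\ge3/(8\sqrt L)$. By Lem.~\ref{lem:large}, one choice of sign in $\Delta=\pm\frac83C_0\sqrt L\,\xi F$ gives a violation. The left-hand side of~\eqref{eq:goal} is at most $\frac83C_0\sqrt L(\alpha\sqrt\lambda+2\lambda^2)\le3\alpha C_0\sqrt{L\lambda}$.

Suppose instead that (T1) holds and (T2) fails. Sum (T1) over the rows, insert it in~\eqref{eq:E}, and use $\|\cH F\|^2\le2\|y\|^2+2\|y-\cH F\|^2$. Every $F\in\cE$ then satisfies
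\begin{align*}
(1-4\lambda)\|y-\cH F\|^2+\tfrac12\lambda^2\|F\|_*^2\le\bar\eps^{\,2},\qquad\bar\eps=\eps+2\sqrt\lambda\,\|y\|.
\end{align*}
This applies to a violating $F\in\cE$ and, by Thm.~\ref{thm:test}, to $F^\circ$. Put $\Delta=F-F^\circ$. Since $(1-4\lambda)^{-1/2}\le1+3\lambda$, we obtain
\begin{align*}
\|\cH\Delta\|\le(1+3\lambda)\bar\eps+\|e\|,\qquad\|\Delta\|_*\le3\bar\eps/\lambda .
\end{align*}
The left-hand side of~\eqref{eq:goal} is thus at most $\alpha((1+6\lambda)\bar\eps+\|e\|)$. This is at most $\bar d$, because $\lambda\le1/16$.

In either case, apply Lem.~\ref{lem:reduce} to $\Delta$ at a violating frequency $\omega$. It gives $\Delta'\in\cR_{\nu-1}$ with the same value at $e^{\ii\omega}$ and $\|\cH\Delta'\|\le\bar d$.

It remains to reduce the number of output directions. Let $M^\circ=G^\circ(e^{\ii\omega})$, and let $M$ consist of the first $m$ columns of $\Delta'(e^{\ii\omega})$. Choose $v\ne0$ with $v^*\Phi(M^\circ+M)v\le0$. Extend $s$ to complex vectors as a Hermitian form. As $Q\preceq0$, the set
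\begin{align*}
\mathcal C=\{w\in\mathbb C^p:\ s(v,M^\circ v+w)>0\}
\end{align*}
is open and convex. It contains $0$ but not $Mv$. By separation, there is $\eta\in\mathbb C^p$ with $\re(\eta^*Mv)=1$ and $\re(\eta^*w)<1$ on $\mathcal C$.

Choose real orthonormal vectors $\xi_1,\dots,\xi_{\bar p}$ whose span contains $\re\eta$ and $\im\eta$. Put $\Delta_i=\xi_i\xi_i^\top\Delta'$ and $a_i=\re(\eta^*\xi_i\xi_i^\top Mv)$. Then
\begin{align*}
\sum_ia_i=1,\qquad\Big\|\cH\sum_i\Delta_i\Big\|^2=\sum_i\|\cH\Delta_i\|^2\le\bar d^{\,2}.
\end{align*}
By the choice of $\eta$, the system $F^\circ+\sum_i\Delta_i$ violates~\eqref{eq:fdi}. Rule (R) gives $d_{n_0+\bar p\nu}\le\bar d$. Moreover, $\sum_ia_i^2\ge1/\bar p$, so some $i$ with $a_i\ne0$ has $\|\cH\Delta_i\|\le\sqrt{\bar p}\,|a_i|\,\bar d$. The system $F^\circ+\Delta_i/a_i$ also violates~\eqref{eq:fdi}, and (R) gives $d_{n_0+\nu}\le\sqrt{\bar p}\,\bar d$.

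2) The upper bound holds for every valid test. Lem.~\ref{lem:large} with a constant row gives $d_{n'}\le C_0$, so for the lower bound only levels $\eps\le C_0$ matter. For these, $\|y\|\le\sqrt2\|F^\circ\|_\infty+C_0$. If the test fails for an admissible noise, part 1 yields
\begin{align*}
d_{n'}\le(1+\delta)\sqrt{\bar p}\,\big(2\eps+O(\sqrt{n\lambda})\big),
\end{align*}
uniformly in $N$ and $u$. Since $\lambda$ is exponentially small,~\eqref{eq:sandwich} follows.
\end{proof}

\begin{remark}
The theorem makes no assumption on the excitation, and the violating systems are real and obey the same decay bound. The comparison is with the enlarged class $\cS_{n'}$. We do not claim that $d_{n'}$ is close to $d_n$ for every input. When the order bound is conservative, $n'/n$ is close to one. When $n$ is close to $n_0$, the enlargement is substantial, and tests that exploit the exact order may do better. For several outputs,~\eqref{eq:converse} shows that the factor $\sqrt2$ can be traded for a doubling of $\nu$.
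\end{remark}

\section{Dissipativity from the shortest noisy experiment}\label{sec:length}
In this section the true system is strictly dissipative, and it and its initial state are fixed while $n$ grows. Constants never depend on $n$, $N$ or the input.

Let $H_\ell(u)$ be the Hankel matrix of the input with $\ell$ block rows. The first step shows that quantitative persistency of excitation (cf.~\cite{Coulson23}) of order slightly above $\kappa n$ suffices.

\begin{lemma}\label{lem:pe}
Let $t>\kappa$ and $\ell=\lceil tn\rceil$. There is $c>0$ such that, for all large $n$, the following holds. If $H_{\ell+1}(u)H_{\ell+1}(u)^\top\succeq\sigma^2I$ with $\sigma\ge e^{-cn}$, then $d_n\ge c\,\sigma/\sqrt n$.
\end{lemma}
\begin{proof}
Let $F$ be as in~\eqref{eq:dn}, and put $\Delta=F-F^\circ=(G\ f)\in\cR_{n+n_0}$ and $d=\|\cH\Delta\|$. Since $G^\circ$ satisfies~\eqref{eq:fdi}, there is a constant $c_0>0$ with $\|G\|_\infty\ge c_0$.

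By~\eqref{eq:tail}, we have $\|\Delta-T_\ell\Delta\|_{\ell_1}\le\theta\|\Delta\|$ with $\theta=e^{-2cn}$, if $c$ is small enough. Together with~\eqref{eq:head}, this gives
\begin{align*}
\|\Delta\|\le2\|T_\ell\Delta\|\le2d+4\sqrt\ell\,\|T_\ell G\|.
\end{align*}
The samples of $\cH T_\ell\Delta$ at times $\ell,\dots,N-1$ form the matrix $(0\ G_{\ell-1}\ \cdots\ G_0)H_{\ell+1}(u)$. Hence
\begin{align*}
\sigma\|T_\ell G\|\le\|\cH T_\ell\Delta\|\le d+\sqrt2\,\theta\|\Delta\|.
\end{align*}
Note that $\sigma\le1$ and $\theta\sqrt\ell/\sigma\to0$. For large $n$, the two displays therefore give $\|T_\ell G\|\le2d/\sigma$ and $\|\Delta\|\le10\sqrt\ell\,d/\sigma$. Finally,
\begin{align*}
c_0\le\|G\|_\infty\le\sqrt\ell\,\|T_\ell G\|+\theta\|\Delta\|\le3\sqrt\ell\,d/\sigma,
\end{align*}
which proves the claim after decreasing $c$ if necessary.
\end{proof}

Such excitation takes about $(m+1)\kappa n$ samples. The second main result shows that no choice of input and no test can manage with fewer.

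\begin{theorem}\label{thm:length}
Fix a strictly dissipative true system with spectral radius at most $\rho$, its initial state, and $t>0$. Consider inputs with $\|u\|\le1$.
\begin{enumerate}
\item If $t<(m+1)\kappa$, there is $c>0$ such that $d_n\le e^{-cn}$ for all large $n$, all $N\le tn$ and all inputs.
\item If $t>(m+1)\kappa$, there is $c>0$ such that the following holds for all large $n$ and all $N\ge tn$. For an input consisting of $m$ pulses and suitable test parameters, $d_n/2\ge\eps_\cE\ge c/\sqrt n$.
\item For all $n>n_0$, all $N$ and all inputs, $d_n\le2C_0/\sqrt{n-n_0}$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) We construct a low-frequency perturbation whose output is exponentially small during the experiment. We may increase $t$ so that $\kappa<t<(m+1)\kappa$. We may also prolong the experiment with zero inputs to $N=\lfloor tn\rfloor$, since this cannot decrease $d_n$.

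\emph{Filters.} For $\gamma$ in~\eqref{eq:gamma}, write $\gamma(e^{\ii\omega})=e^{-\ii\vartheta(\omega)}$. Here $\vartheta$ is an odd increasing bijection of $[-\pi,\pi]$ with $\vartheta'(0)=\kappa$. We can therefore choose large integers $q_1,q_2\ge2$ with
\begin{align*}
\frac{t}{m+1}<\frac{q_2}{q_1}<\kappa,\qquad\vartheta(\pi/q_2)>\pi/q_1,
\end{align*}
and then $\Omega<\pi/q_2$ with $\vartheta(\Omega)>\pi/q_1$. Fix $\mu>0$ with
\begin{align}\label{eq:count}
\frac{(m+1)(1-2\mu)}{q_1}>\frac{t+\mu}{q_2},
\end{align}
and put $M=\lfloor\mu n\rfloor$.

Given fixed edges $0<\omega_1<\omega_2<\pi$, there is a cosine polynomial of degree at most $M$, with values in $[0,1]$, that is exponentially close in $M$ to $1$ for $|\omega|\le\omega_1$ and to $0$ for $\omega_2\le|\omega|\le\pi$. Indeed, take the probability that a binomial variable with parameters $M$ and $\cos^2(\omega/2)$ exceeds $\chi M$, where $\cos^2(\omega_2/2)<\chi<\cos^2(\omega_1/2)$, and apply Hoeffding's inequality. Let $w_1$ and $w_2$ be such filters, viewed as real symmetric Laurent polynomials, for the edges $(\pi/q_1,\vartheta(\Omega))$ and $(\Omega,\pi/q_2)$. Let $\theta=e^{-c_1M}$ bound both errors.

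\emph{The perturbation.} For a real $1\times(m+1)$ polynomial row $P$ of degree less than $J=\lfloor(n-n_0-1-2M)/q_1\rfloor$, put
\begin{align*}
F=(G\ f)=\gamma^Mw_1(\gamma)\,P(\gamma^{q_1}).
\end{align*}
This is a polynomial in $\gamma$ of degree at most $n-n_0-1$, so $F\in\cR_{n-n_0-1}$. Let $v=F*\bar u\in\ell_2(\mathbb Z)$, and require
\begin{align}\label{eq:zeros}
v_k=0\quad\text{for all }k\in q_2\mathbb Z\text{ with }0\le k<N+M.
\end{align}
These are at most $(N+M)/q_2+1$ homogeneous linear equations in $(m+1)J$ unknowns. By~\eqref{eq:count}, they have a solution $P\ne0$ for large $n$. Scale it so that $\max_{|z|=1}|P(z)|=1$.

As $\vartheta$ ranges over $[-\pi/q_1,\pi/q_1]$, the value $\gamma^{q_1}$ covers the unit circle. The properties of $w_1$ thus give
\begin{align}\label{eq:band}
\tfrac12\le\|F\|_\infty\le1,\qquad|F(e^{\ii\omega})|\le\theta\quad\text{for }\Omega\le|\omega|\le\pi.
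\end{align}

\emph{Its output is small.} Split $v=v'+v''$, where $v'$ carries the frequencies in $[-\Omega,\Omega]$. By~\eqref{eq:band}, $\|v'\|\le\sqrt2$ and $\|v''\|\le\sqrt2\theta$. Consider the interpolation operator $\mathcal Iv=w_2*(q_2v\mathbf 1_{q_2\mathbb Z})$, whose norm is at most $q_2$.

The Fourier transform of $q_2v'\mathbf 1_{q_2\mathbb Z}$ is the sum of the $q_2$ translates of that of $v'$ by multiples of $2\pi/q_2$. The untranslated term lies in the passband of $w_2$, and all others lie in its stopband. Hence $\|\mathcal Iv'-v'\|\le q_2\theta\|v'\|$, and so $\|\mathcal Iv-v\|=O(\theta)$. By~\eqref{eq:zeros}, and since $v_k=0$ for $k<0$, the sequence $\mathcal Iv$ vanishes for $0\le k<N$. We conclude that $\|\cH F\|=O(\theta)$.

\emph{Its transfer function is not small.} Since $t>\kappa$, the bounds~\eqref{eq:tail} and~\eqref{eq:band} give $\frac12\le\sqrt N\|T_NF\|+o(1)$. Then~\eqref{eq:head} gives $\|G\|\ge1/(10N)$ for large $n$. By Lem.~\ref{lem:large} and (R), one of $F^\circ\pm10NC_0\,\xi F$ belongs to a system in $\cS_n$ that violates~\eqref{eq:fdi}. Hence $d_n=O(N\theta)$, which is exponentially small.

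2) Choose $\delta\in(0,1/4]$ and $t'>\kappa$ with $(m+1)(1+\delta)t'<t$. Let $n'$ be as in Thm.~\ref{thm:tight}, and put $\ell=\lceil t'n'\rceil$. For large $n$ we have $N\ge(m+1)(\ell+1)$ and $N\ge L$.

For $j=1,\dots,m$, apply a pulse of height $1/\sqrt m$ to input $j$ at time $j(\ell+1)-1$. The first $m(\ell+1)$ columns of $\sqrt m\,H_{\ell+1}(u)$ then form a permutation matrix. Lem.~\ref{lem:pe} with $\sigma=1/\sqrt m$ bounds $d_{n'}$ from below by a constant times $n^{-1/2}$. Now apply~\eqref{eq:sandwich}.

3) Put $J=n-n_0$ and $\omega_j=2\pi j/J$, and let $g_j(z)=\sum_{k=0}^{J-1}\cos(\omega_jk)z^{-k}$ for $0\le j<J$. The value $g_j(e^{\ii\omega_j})$ equals $J/2$ or $J$. By the discrete Parseval identity, the average of $|g_j(z)|^2$ over $j$ is at most $J$ on $|z|=1$. Hence some $g_j$ maps the first input channel to a signal of norm at most $\sqrt J$. Apply Lem.~\ref{lem:large} to the row $(2C_0/J)(g_j\ 0\ \cdots\ 0)$, which has order less than $J$, and give it zero initial state.
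\end{proof}

\begin{remark}
Choosing the input online does not help. Part 1 holds for whichever input is realized. If $\eps>e^{-cn}$, no valid test accepts, even when the noise happens to be zero.
\end{remark}

\begin{remark}\label{rem:lag}
If a lag bound $l$ replaces the order bound, the threshold is $(m+1)p\kappa l$. Part 2 applies with $n=pl$. For part 1, double the perturbation in the proof. By concavity, $\Phi$ then has a negative eigenvalue at some frequency, and this persists under small changes of the system. Pad the state to dimension $pl$, shrink $A$ slightly, and perturb the matrices generically. This gives a minimal violating system with lag $l$ and spectral radius at most $\rho$, while the output changes by an arbitrarily small amount.
\end{remark}

\begin{example}
Let $m=p=2$ and $\rho=0.9$, so that $\kappa=19$. With exact data and a lag bound $l$, the shortest informative experiment has $(m+1)l+m+n_0$ samples~\cite{Camlibel24,Waarde26}, i.e., $3l$ to leading order. To tolerate noise that is not exponentially small in $l$, an experiment needs $114\,l$ samples to leading order, and this many suffice.
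\end{example}

\section{Conclusion and Outlook}
Given bounds on the order, the decay rate and the output noise energy, one ellipsoid verifies dissipativity over the infinite horizon for supply rates that are concave in the output. For conservative order bounds, its noise tolerance is nearly that of the best test for a slightly larger bound, with an additional factor $\sqrt2$ for several outputs. In the same regime, the shortest experiment that withstands more than exponentially small noise is $(1+\rho)/(1-\rho)$ times as long as the shortest noise-free one.

The sharp constants are asymptotic in $n$. For moderate $n$, the available converse is Thm.~\ref{thm:tight}, part 1, with the explicit parameters of Lem.~\ref{lem:param}. Small values of $\lambda$ may require high-precision arithmetic, and we have not evaluated the test numerically. Noise on the inputs, and a convex test without the factor $\sqrt2$, remain open.

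\appendix[Proof of Lem.~\ref{lem:param}, part 2]
Put $\delta_0=\delta/10$.

\emph{Step 1: Correcting a phase.} There is $\bar J$, depending only on $\delta$, with the following property. For every $|z_0|=1$, some real polynomial $\psi$ of degree at most $\bar J$ has $\psi(0)=0$, $\psi(z_0)=1$ and absolute coefficient sum at most $1+\delta_0$.

To see this, fix an integer $J\ge2$ with $\pi/(J-1)\le\delta_0$. By Dirichlet's approximation theorem, there is $1\le q\le4J$ with $z_0^q=e^{\ii\varphi}$ and $|\varphi|\le\pi/(2J)$. If $\varphi=0$, take $\psi(z)=z^q$. Otherwise take
\begin{align*}
\psi(z)=\frac{\sin(J\varphi)\,z^q-\sin(\varphi)\,z^{qJ}}{\sin((J-1)\varphi)}.
\end{align*}
Then $\psi(z_0)=1$, and the coefficient sum is at most $1+2|\sin\varphi|/|\sin((J-1)\varphi)|\le1+\pi/(J-1)$. So $\bar J=4J^2$ works. Put $\mu=\delta_0/(2\bar J+2)$.

\emph{Step 2: The radius and the weight.} Define
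\begin{align*}
\kappa_\zeta(\omega)=\frac12\left(\frac{1-|\zeta|^2}{|e^{\ii\omega}-\zeta|^2}+\frac{1-|\zeta|^2}{|e^{\ii\omega}-\bar\zeta|^2}\right),\qquad\bar\kappa(\omega)=\max_{|\zeta|\le\rho}\kappa_\zeta(\omega)\in[1,\kappa].
\end{align*}
The first function is even in $\omega$, and hence uniformly continuous in $(\zeta,\cos\omega)$. Choose $\chi>0$ such that $|\cos\omega-\cos\omega_0|\le\chi$ implies $|\kappa_\zeta(\omega)-\kappa_\zeta(\omega_0)|\le\delta_0$ for all $|\zeta|\le\rho$.

For $r=e^{-\tau}$, identity~\eqref{eq:blaschke} gives $\ln|b_\zeta(re^{\ii\omega})|=2\tau\kappa_\zeta(\omega)+O(\tau^2)$, uniformly in $\zeta$ and $\omega$. Fix $\tau\in(0,1]$ so small that $r>\rho$ and
\begin{align}\label{eq:tau}
\left|\frac{\ln|b_\zeta(re^{\ii\omega})|}{2\tau}-\kappa_\zeta(\omega)\right|\le\delta_0,\qquad\tau(\kappa+1)\le\frac{\mu\chi^2}{4}.
\end{align}

The function $\beta(re^{\ii\omega})$ is continuous, positive and even. By the Weierstrass theorem, some cosine polynomial lies between $\beta^2$ and $\beta^2e^{2\delta_0\tau}$. Its Fej\'er--Riesz factor without zeros in the closed unit disc, evaluated at $r/z$, is a weight $\phi$ with
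\begin{align}\label{eq:phi}
\ln|\phi(re^{\ii\omega})|\le\tau(\bar\kappa(\omega)+2\delta_0).
\end{align}
In particular, $L\le(\kappa+2\delta_0)n+O(1)\le(1+\delta)\kappa n$ for large $n$.

\emph{Step 3: The filter.} Let $\omega_0$ be the given frequency, and put $M=\lfloor\mu n\rfloor$. Take $\psi$ from Step 1 for $z_0=e^{-2\ii M\omega_0}$, and set
\begin{align*}
h(z)=\psi(z^{-2M})\,w(z)^M,\qquad w(z)=1-\frac14\left(\frac{z+z^{-1}}2-\cos\omega_0\right)^2 .
\end{align*}
Since $\psi(0)=0$, the filter $h$ is a real polynomial in $z^{-1}$. We have $h(e^{\ii\omega_0})=1$. Also $\|h\|_\infty\le1+\delta_0$, because $0\le w\le1$ on the unit circle.

For $0\le\tau\le1$, the derivative of $w(e^{-\tau+\ii\omega})$ with respect to $\tau$ has modulus at most $\frac12(1+\cosh1)\cosh1<2$. Hence $|w(re^{\ii\omega})|\le w(e^{\ii\omega})+2\tau$. Moreover, $|\psi(z^{-2M})|\le2e^{2\tau M\bar J}$ on $|z|=r$. By the choice of $\mu$,
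\begin{align}\label{eq:h}
\ln|h(re^{\ii\omega})|\le\ln2+\delta_0\tau n-\frac M4(\cos\omega-\cos\omega_0)^2 .
\end{align}

\emph{Step 4: The estimate.} Choose $\zeta$ with $\kappa_\zeta(\omega_0)=\bar\kappa(\omega_0)$, and call this value $\kappa^\star\ge1$. Let $j=\lfloor((1+\delta)n-3)/2\rfloor$. Put $E(\omega)=\ln|h\phi^nb_\zeta^{-j}|$, evaluated at $z=re^{\ii\omega}$.

If $|\cos\omega-\cos\omega_0|\le\chi$, then~\eqref{eq:tau}--\eqref{eq:h} and $\delta=10\delta_0\le1/4$ give
\begin{align*}
E(\omega)\le\tau n\big[\kappa^\star+4\delta_0-(1+\delta)(\kappa^\star-2\delta_0)\big]+O(1)\le-3\delta_0\tau n+O(1).
\end{align*}
Otherwise we use $|b_\zeta|\ge1$ and the second part of~\eqref{eq:tau} to get
\begin{align*}
E(\omega)\le\tau n(\kappa+3\delta_0)-\frac{\mu\chi^2n}{4}+O(1)\le-3\delta_0\tau n+O(1).
\end{align*}
The $O(1)$ terms depend only on $\rho$ and $\delta$. Take $c=\delta_0\tau$ and $\lambda=e^{-cn}$. Then $\max_{|z|=r}|h\phi^nb_\zeta^{-j}|=O(\lambda^3)$, so $\lambda\le1/16$ and~\eqref{eq:red} hold for all large $n$. \hfill$\square$

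\end{document}
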